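\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Eliminating Approximate Volume Quantifiers\\ from Free Polynomial Constraints\\ in Elementary Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate quantifier compares the volume of a solution set with a
threshold that the solver may pick from a given interval. We study polynomial
constraints over the reals in which such quantifiers, binding tuples of
variables, are nested arbitrarily with classical ones. The variables are
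unbounded, and the atoms and classical quantifiers keep their exact meaning. We
assume that each interval has positive width and that the constraint is free,
that is, different quantifiers pick their thresholds independently. Under these
assumptions all quantifiers can be eliminated, at the price of logarithms in
the output, and no point is left undetermined. Elimination and decision take
fourfold exponential time. For a fixed number of variables the time is
polynomial in the input length and in the inverse relative width of the
intervals. Dropping either assumption makes the decision problem at least as
hard as Tarski's problem on the real exponential function.
\end{abstract}

\section{Introduction}

First-order constraints over the real field can be solved by quantifier
elimination~\cite{Tarski}, in doubly exponential time, and in polynomial time
when the number of variables is fixed~\cite{Collins}. Many requirements on a
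design, however, concern the size of a solution set: some setting of the
parameters should keep the set of bad inputs small, whatever the environment
does. Once exact volumes enter the language, the logarithm becomes definable.
Even the decidability of the real field with this one function is known only
under Schanuel's conjecture~\cite{MW,BG}.

Ratschan~\cite{Ratschan} proposed to leave the threshold of a volume quantifier
open within an interval. He proved that the resulting projection is convergent:
a measurable set known up to a small volume has a projection known up to a small
volume. Classical quantifiers lack this property and are therefore removed from
his language. His theorem gives no bound on the running time, and he closes with
the question of how wide the intervals have to be for efficient solving.

We show that for polynomial constraints the classical quantifiers can be put
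back, and that the theorems of Tarski and Collins then extend to the whole
language. Consider a free constraint of length $\ell$ with at most $n$ variables
in any scope, whose intervals have relative width at least $\delta>0$. In time
\begin{equation}\label{eq:time}
  (\ell/\delta)^{2^{2^{2^{O(n)}}}}
\end{equation}
we compute a quantifier-free description of a solution set, in terms of
polynomials and iterated logarithms, and for a sentence we compute a truth value
(Theorem~\ref{thm:main}). The description is correct at every point of the
unbounded space of free variables. No conjecture is used, and the only
substantial result we import is cylindrical algebraic decomposition.

The difficulty is that a volume quantifier produces logarithms, the next
quantifier has to integrate over sets defined with these logarithms, and so on.
On an unbounded domain they cannot be replaced by polynomial approximations. Our
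algorithm separates the problem into two layers. Polynomials are treated exactly
and pass on only their signs and the logarithms of their absolute values.
Everything else takes place in linear arithmetic with a logarithm, where all
terms are Lipschitz. There we integrate by repeated substitutions $u=a\pm e^v$.
Any two consecutive substitutions remove one level of logarithms, and the
exponentials they introduce never have to be evaluated. Eliminating a variable
increases the height of the terms only polynomially, and this is what keeps the
running time elementary.

Section~\ref{sec:spec} specifies the problem, and Section~\ref{sec:model}
introduces the model of computation in which intermediate results are
represented. Sections~\ref{sec:zeros} to~\ref{sec:int} treat the linear layer,
and Section~\ref{sec:poly} the polynomial one. Section~\ref{sec:main} proves the
main theorem, and Section~\ref{sec:tags} explains why its assumptions are hard
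to remove. Related work and conclusions follow in Sections~\ref{sec:related}
and~\ref{sec:concl}.

\section{Solving Constraints with Approximate Quantifiers}
\label{sec:spec}

\emph{Constraints} are built from atoms $p>0$ and $p=0$, where $p$ is a
polynomial with integer coefficients, by $\neg$, $\wedge$, $\vee$, the classical
quantifier $\exists y$, and \emph{approximate quantifiers}
\[
  \exists^{\,j}_{[\lo q,\up q]}\,(y_1,\dots,y_k)\;\phi .
\]
Here $j$ is a \emph{tag}, and the \emph{annotation} $[\lo q,\up q]$ has
nonnegative rational endpoints. Equal tags carry equal annotations. Universal
quantifiers and implications are abbreviations, and all variables range over
$\R$. In~\cite{Ratschan} a quantifier binds one element of an arbitrary measure
space. We take the spaces $\R^k$ with Lebesgue measure.

The semantics is that of~\cite{Ratschan}. A \emph{quantifier choice} gives each
tag a number $q$ in its annotation. A \emph{measure guess} gives each tag a set
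function that lies between inner and outer measure. Under a choice and a guess,
the formula above holds iff the set of all $(y_1,\dots,y_k)$ satisfying $\phi$
has measure greater than $q$. A constraint is \emph{true} at a point iff under
some choice it holds for all guesses. It is \emph{false} iff under some choice
it fails for all guesses. It can be both, and then a solver may report either.

A constraint is \emph{free} if its tags are pairwise different, and in this case
we omit them. Let $\delta$ be the least value of $(\up q-\lo q)/\up q$ among its
annotations, which we require to satisfy $\lo q<\up q$. If there are none, let
$\delta=1$. Let $\ell\ge2$ be the length of the constraint, with coefficients in
binary and exponents in unary. Let $n\ge1$ bound the number of free variables
plus the number of variables bound along any branch of the syntax tree.

The output cannot be semialgebraic. For $x_1>1$ and $x_2>0$ the constraint
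\[
  \exists_{[1,2]}(y,z)\;[\,1<y<x_1\;\wedge\;0<x_2yz<1\,]
\]
must be accepted if $\log x_1>2x_2$ and rejected if $\log x_1\le x_2$. The
supremum of the accepted $x_2$ therefore grows like $\log x_1$, which no
semialgebraic function does. So we admit the function
\[
  L(z)=\log\max(|z|,1).
\]

\begin{definition}
A \emph{term} is built from variables and rational constants by adding two
terms, multiplying a term by a rational number, and applying $L$. Its
\emph{height} is the height of its syntax tree. A \emph{logarithmic formula} in
$x$ is a Boolean circuit whose inputs are sign conditions on integer polynomials
$p_i(x)$ and inequalities $t(\log|p_1(x)|,\dots,\log|p_m(x)|)>0$, where $t$ is a
term. Here we read $\log|0|$ as $0$.
\end{definition}

Figure~\ref{fig:spec} states our goal. It strengthens the specification
in~\cite{Ratschan}, which allows a set of small positive volume to remain
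undetermined.

\begin{figure}[htbp]
\hrule\medskip
\begin{tabular}{@{}ll}
\textsc{Given:} & A free constraint $\phi(x)$ with $\lo q<\up q$ in all annotations\\[1mm]
\textsc{Find:}  & A logarithmic formula $\psi(x)$ such that\\
                & $\phi$ is true at every point that satisfies $\psi$,\\
                & $\phi$ is false at every other point
\end{tabular}
\medskip\hrule
\caption{The Elimination Problem}
\label{fig:spec}
\end{figure}

\section{A Model for Computing with Unreliable Comparisons}
\label{sec:model}

To eliminate the next quantifier we will replace terms by nearby simpler ones.
Intermediate results must therefore stay correct when close comparisons are
answered wrongly.

\begin{definition}
A \emph{tester} consists of a list of terms, called its \emph{tests}, and a
Boolean circuit with one input for each test. At a given point, the answer
\emph{yes} to a test $t$ is \emph{admissible} if $t\ge-1$, and the answer
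\emph{no} is admissible if $t\le1$. A \emph{run} is a choice of admissible
answers, and its output is that of the circuit. The tester has \emph{height} at
most $D$ if all its tests do. It has \emph{size} at most $S$ if $S$ bounds the
number of tests, the size of the circuit, and the absolute values of all
numerators and denominators in the tests.
\end{definition}

Throughout, $D,S\ge2$ are integers. We call a quantity \emph{moderate} if it is
at most $S^{2^{D^{O(1)}}}$, with an absolute constant. We use three simple facts.

\paragraph{Perturbation.} The function $L$ is $1$-Lipschitz. So if the values of
some disjoint subterms of a test are changed by at most $\eta$ each, then the
value of the test changes by at most $S^D\eta$. The same holds for any subterm
of a test.

\paragraph{Doubling.} If the value of $t'$ at one point is within $1/2$ of the
value of $t$ at another, then an admissible answer to $2t'$ at the first point
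is admissible for $t$ at the second. Write $2\A$ for the tester $\A$ with all
tests doubled. If the tests of $\A$ are $\Lambda$-Lipschitz in some variable,
then a run of $2\A$ remains a run of $\A$ when this variable is moved by at most
$1/(2\Lambda)$.

\paragraph{Programming.} The test $(t-t')/\eta$ asks whether $t>t'$ \emph{with
tolerance} $\eta$. Let $W$ and $1/\eta$ be integers. To \emph{measure} $t$ to
within $\eta$ in $[-W,W]$, we ask with tolerance $\eta/2$ whether $t>c$, for all
multiples $c$ of $\eta/2$ in this range. The result is the largest $c$ with
answer yes, or $-W$ if there is none. It satisfies $t\ge c-\eta$ unless $c=-W$,
and $t\le c+\eta$ unless $c=W$. Polynomial-time computations on the answers can
be compiled into the circuit. Tests and subroutines may be selected adaptively:
we include all candidates, and the circuit ignores those that are not selected.

\medskip
A volume need not be close to the exponential of a term. We represent it by a
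tester that compares it with a variable threshold.

\begin{definition}
An \emph{estimator} is a tester $\A$ with a distinguished variable $s$ whose
runs either accept or reject. It defines two functions of the other variables,
with values in $[0,\infty]$:
\[
  \up\A=\sup\{e^s:\text{some run accepts}\},\qquad
  \lo\A=\inf\{e^s:\text{some run rejects}\}.
\]
\end{definition}

The set of points at which some run accepts is closed, and so is the set at
which some run rejects. Their projections are $\sigma$-compact, so $\up\A$ and
$\lo\A$ are Borel functions.

\section{Locating the Zeros of a Term}
\label{sec:zeros}

In this section and the next, $\A$ is an estimator of height at most $D$ and
size at most $S$. Its variables are a tuple $X$ of parameters, the variable $u$
over which we want to integrate, and $s$.

A term is \emph{live} if it contains $u$ or $s$. The \emph{live height} $h\ge1$
bounds the depth of the occurrences of $u$ and $s$ in the tests. The
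\emph{parts} of $\A$ are its tests and the arguments of $L$ in them. Every part
can be expanded as
\[
  t=ru+r's+p+\textstyle\sum_i\lambda_iL(t_i),
\]
with rational $r,r',\lambda_i$, live parts $t_i$, and $p$ not live. We call $r$
the \emph{slope} of $t$, and we call $t$ \emph{steep} if $r\ne0$. If $r=0$, we
always replace by $0$ the occurrences of $u$ in $t$ that lie outside all
logarithms, and likewise for $s$ if $r'=0$. This changes no value and raises no
height.

Put $K=\max(100,S^{2^{D+1}})$. Nonzero slopes satisfy $1/K\le|r|\le K$. Since
$|L(z)-L(z')|\le\log(1+|z-z'|)$, passing from $(u,s)$ to $(u',s')$ changes each
$L(t_i)$ by at most $S^D(|s-s'|+\log(1+|u-u'|))$. By perturbation,
\begin{equation}\label{eq:mod}
  |t(u,s)-t(u',s')-r(u-u')|\le K\bigl(|s-s'|+\log(1+|u-u'|)\bigr).
\end{equation}
A \emph{zero} of a steep part $t$ is a number $b$ with $t(b,0)=0$. By
\eqref{eq:mod} and continuity, $t$ has a zero for each value of $X$, and each
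zero $b$ satisfies
\begin{equation}\label{eq:big}
  |t(u,0)|\ge|r|\,|u-b|/2\qquad\text{whenever }|u-b|\ge K^{10}/4 .
\end{equation}

Zeros are in general not given by terms. One can try to approach them by
fixed-point iteration, but from an arbitrary starting point the number of steps
needed depends on $X$. Two steps suffice if we start near the zeros of the
subterms.

\begin{lemma}\label{lem:zeros}
For every steep part $t$ one can construct, in moderate time, a set $C(t)$ of
$2^{O(D)}$ terms in $X$, of height $D+O(h^2)$, with the following property. For
every $X$, each zero of $t$ is within $4K^4$ of the value of a member of $C(t)$.
\end{lemma}

\begin{proof}
Let $F(u)=u-t(u,0)/r$. The \emph{starting points} are $0$ and the members of
$C(t')$, for all steep parts $t'$ properly contained in $t$. Let $C(t)$ consist
of the terms $F(F(a))$, where $a$ is a starting point. Each member comes from a
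chain of nested steep parts. There are $2^{O(D)}$ chains, each of length at most
$h+1$. Applying $F$ to a term of height $H$ gives height at most
$\max(D,H+h)+2$. This proves the bounds.

Fix $X$ and a zero $b$ of $t$. By \eqref{eq:mod},
\[
  |F(u)-b|\le K^2\log(1+|u-b|).
\]
Let $a$ be a starting point nearest to $b$, and let $\Delta=|a-b|$. If
$\Delta\le K^{10}$, then $F(a)$ and $F(F(a))$ are both within $K^3$ of $b$.

Now let $\Delta>K^{10}$ and $I=[b-\Delta/2,b+\Delta/2]$. Then $F(a)\in I$. Let
$t'$ be a steep part properly contained in $t$. By induction its zeros have
distance at least $\Delta/2-4K^4\ge\Delta/4$ from $I$. So
$|t'(u,0)|\ge\Delta/(8K)$ on $I$ by \eqref{eq:big}, and $L(t'(u,0))$ is
$(8K^2/\Delta)$-Lipschitz there. The term $t-ru$ depends on $u$ only through
such logarithms. By perturbation, $F$ is $(8K^4/\Delta)$-Lipschitz on $I$. As
$F(b)=b$, we get $|F(F(a))-b|\le4K^4$.
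\end{proof}

\section{A Logarithmic Change of Variable}
\label{sec:change}

Far from the zeros, the logarithm of a steep part is almost a piecewise linear
function of $v=\log|u-a|$, where $a$ is a suitable center. Fix a term $a$ in
$X$, a sign $\pm$, and an integer $R\ge K^{10}$. For a given $X$, call an
interval $[\log R,\gamma)$ \emph{remote} if for every $v$ in it, the point
$a\pm e^v$ has distance at least $e^v/2$ from all zeros of all steep parts.

\begin{lemma}\label{lem:change}
One can construct an estimator $\A'$ in the variables $X,v,s$ such that the
following holds. If $v$ lies in a remote interval and $|s|\le2v$, then each run
of $\A'$ at $(X,v,s)$ has the output of some run of $\A$ at
$(X,a\pm e^v,s-v)$.

With $v$ in the role of $u$, the live tests of $\A'$ are $200K$-Lipschitz in $v$
and of two kinds:
\begin{enumerate}
\item[(i)] tests $2t^*$, where $t^*$ arises from a non-steep test of $\A$ by
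replacing $s$ with $s-v$, and each outermost logarithm with steep argument by
$v+c$ or by a term in $X$, with $c$ rational;
\item[(ii)] steep tests without live logarithms, which occur only if $\A$ has
live logarithms.
\end{enumerate}
The live height of $\A'$ is $h+O(1)$. Its height exceeds the larger of $D$ and
the height of $a$ by $O(h)$. Its size and construction time are moderate if $R$
and the description of $a$, including its numerators and denominators, are.
\end{lemma}

\begin{proof}
Put $\eta=1/(100K)$, $u=a\pm e^v$ and $s_0=s-v$, so that $|s_0|\le3v$. Let $t$
be a steep part with slope $r$, and put
\[
  p=t(a,0),\qquad T=p\pm re^v .
\]
By \eqref{eq:mod}, both $t(u,s_0)$ and $t(u,0)$ are within $5Kv$ of $T$. Since
$e^v\ge K^{10}$, we have $5Kv\le\eta|r|e^v/100$. By \eqref{eq:big} and
remoteness, $|t(u,0)|\ge|r|e^v/4$. Hence
\begin{equation}\label{eq:T}
  |T|\ge|r|e^v/5,\qquad |t(u,s_0)/T-1|\le\eta .
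\end{equation}
In particular $|t(u,s_0)|>1$ on the connected set of all pairs $(v,s)$ under
consideration. So $t$ has there the sign of $t(a\pm R,0)$. If $t$ is a test, we
answer it by the test $t(a\pm R,0)$, which is not live.

Next we approximate $L(t(u,s_0))$, which by \eqref{eq:T} is within $2\eta$ of
$\log|T|$. We ask for the sign of $p$, and we measure $w=v-L(p)$ to within
$\eta$ in $[-W,W]$, where $W=\lceil\log(K/\eta)\rceil+1$. Let $\tilde w$ be the
result.
\begin{itemize}
\item If $\tilde w=W$, then $|p|\le\eta|r|e^v$, and $\log|T|$ is within $2\eta$
of $v+\log|r|$.
\item If $\tilde w=-W$, then $|r|e^v\le\eta|p|$, and $\log|T|$ is within $2\eta$
of $L(p)$.
\item Otherwise $|w-\tilde w|\le\eta$ and $L(p)=v-w>1$. So the sign of $p$ is
reported correctly, and
\[
  \log|T|=L(p)+\log|\operatorname{sgn}p\pm re^w| .
\]
By \eqref{eq:T}, $|r|e^w\le5|\operatorname{sgn}p\pm re^w|$. So replacing $w$ by
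$\tilde w$ changes the right-hand side by at most $6\eta$.
\end{itemize}
We round the constants to multiples of $\eta$. In each case the answers then
select a term $v+c$ or $L(p)+c$ that is within $10\eta$ of $L(t(u,s_0))$.

Now take a non-steep test. Replace its outermost logarithms with steep argument
by the selected terms, and replace $s$ by $s-v$. No occurrence of $u$ remains.
By perturbation, the resulting term $t^*$ is within $10K\eta<1/2$ of the value
of the test at $(u,s_0)$. So an admissible answer to $2t^*$ is admissible for
it. We feed all these answers to the circuit of $\A$.

Each test contains at most $2^D$ logarithms to be replaced, each with
$O(W/\eta)$ candidates. So the list of all possible $t^*$ is moderate. The tests
$2t^*$ are $2K$-Lipschitz in $v$. The tests that measure $w$ are of kind (ii)
and $(2/\eta)$-Lipschitz. The height bounds hold because $a$ and $L(p)+c$ are
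inserted at depth at most $h$.
\end{proof}

\section{Integrating an Estimator}
\label{sec:int}

We now compute an integral up to an additive error, as long as it is at most
$2$. A shift of $s$ will later turn this into a comparison with an arbitrary
threshold, up to a relative error.

\begin{theorem}\label{thm:int}
Let $\A$ be an estimator in $X,u,s$. Let $\alpha$ be a term in $X$ or $-\infty$,
and let $\beta$ be a term in $X$ or $+\infty$. Assume that all of these have
height at most $D$ and size at most $S$, and let $\eps=1/S$. In moderate time
one can construct a tester in $X$, of height $O(D^3)$ and moderate size, with a
rational output $z$, such that whenever $\beta-\alpha\ge1/3$, every run
satisfies
\begin{equation}\label{eq:int}
  \min\Bigl(2,\int_\alpha^\beta\lo\A\,du\Bigr)-\eps\;\le\;z\;\le\;
  \int_\alpha^\beta\up\A\,du+\eps .
\end{equation}
\end{theorem}

\begin{proof}
The construction is recursive. We describe one level, and then bound the number
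of levels and the cost.

\medskip\noindent\emph{Cutting the interval.}
Let $C$ consist of $0$, the finite ones among $\alpha$ and $\beta$, and the sets
$C(t)$ of Lemma~\ref{lem:zeros} for all steep parts $t$. Put $\eps'=\eps/(8|C|)$
and $R=\max(K^{10},6/\eps')$.

The tester selects a subset $C'$ of $C$. It begins with the finite endpoints and
goes through the other members $c$ in a fixed order. It adds $c$ if tests of
tolerance $1/4$ report that $\alpha+1<c<\beta-1$ and that $c$ has distance more
than $1$ from all points already selected. In every run, $C'$ is a nonempty
subset of $[\alpha,\beta]$ whose points are at least $1/3$ apart, and every
point of $C\cap[\alpha,\beta]$ is within $2$ of $C'$. Tests of tolerance $1/4$
determine the order of $C'$ correctly.

For consecutive points $a<a'$ of $C'$ we ask whether $a'-a>4R$. If the answer is
no, then $(a,a')$ is a \emph{near piece}. If it is yes, then $a'-a\ge3R$. In
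this case $(a,a+R)$ and $(a'-R,a')$ are near pieces, and the rest is cut at its
midpoint into two \emph{far pieces}. An unbounded gap is cut in the same way
into one near and one far piece.

There are at most $8|C|$ pieces. A near piece has terms as endpoints and a
length in $[1/3,5R]$. A far piece has the form
\[
  \{a\pm e^v:\ L(R)<v<\gamma\},
\]
where $a\in C'$, and $\gamma$ is $+\infty$ or the term $L((a'-a)/2)$ for a
neighbor $a'$ of $a$. Thus $\gamma-L(R)\ge\log(3/2)>1/3$. The point $a\pm e^v$
has distance $e^v$ from $C'$, hence at least $e^v-2$ from $C$. So it has
distance at least $e^v-2-4K^4\ge e^v/2$ from all zeros, and $[\log R,\gamma)$ is
remote.

It suffices to obtain \eqref{eq:int} for each piece with $\eps'$ in place of
$\eps$, and to add up the results.

\medskip\noindent\emph{Near pieces.}
Cut a near piece of length $\Delta$ into $M=10RK$ equal intervals. Let $W'$ be
the least integer with $e^{W'}\ge\max(9M,50R/\eps')$. At the midpoint of the
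$i$-th interval we run $2\A$, for all multiples $s$ of $\eps'/10$ in $[-W',W']$.
By doubling, these are runs of $\A$ at every point of that interval. Let $s_i$
be the largest accepted value, or $-\infty$ if there is none, and put
\[
  z_0=\frac{\Delta}{M}\sum_i e^{s_i}.
\]
Then $z_0\le\int\up\A\,du$. If some $s_i$ equals $W'$, then $z_0\ge3$. Otherwise
$\lo\A\le e^{s_i+\eps'/10}+e^{-W'}$ on the $i$-th interval, and so
$\int\lo\A\,du\le e^{\eps'/10}z_0+\eps'/10$. In both cases $\min(2,z_0)$
satisfies \eqref{eq:int} with error $\eps'/2$. After measuring $\Delta$ to
within $\eps'/40$, the circuit can compute this number to within $\eps'/2$.

\medskip\noindent\emph{Far pieces.}
Let $\A'$ be the estimator of Lemma~\ref{lem:change}, and write $u=a\pm e^v$.
Call $\A$ \emph{final} if it has no live logarithms and all its live tests are
steep.

If $\A$ is final, then $\A'$ has no live tests, so a single run of $\A'$ is a
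run at all $(v,s)$. If it accepts, then $s=v$ shows that $\up\A\ge1$ on the
piece. The piece has length at least $R/2$, and we output $2$. If it rejects,
then $s=-v$ shows that $\lo\A(u)\le e^{-2v}$. So $\int\lo\A\,du\le1/R$, and we
output $0$.

If $\A$ is not final, define an estimator $\A''$ as follows. It rejects if the
test $s-v$ is answered yes. Otherwise it accepts if the test $-s-v$ is answered
yes. Otherwise it runs $\A'$. In the last case $|s|\le v+1\le2v$, so
Lemma~\ref{lem:change} applies. Hence for $L(R)<v<\gamma$,
\begin{equation}\label{eq:clamp}
  \up{\A''}(v)\le\max\bigl(e^v\up\A(u),e^{1-v}\bigr),\qquad
  \lo{\A''}(v)\ge\min\bigl(e^v\lo\A(u),e^{v-1}\bigr).
\end{equation}
Let $\A^*=2\A''$, which satisfies the same inequalities. The first one gives
\[
  \int\up{\A^*}\,dv\le\int\up\A\,du+e/R\le\int\up\A\,du+\eps'/2 .
\]
We claim that also
\[
  \min\Bigl(2,\int\lo{\A^*}\,dv\Bigr)\ge\min\Bigl(2,\int\lo\A\,du\Bigr).
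\]
This is clear if the minimum in \eqref{eq:clamp} is always attained by its first
argument. Otherwise $\lo{\A''}(v_0)\ge R/e$ at some point $v_0$. By doubling,
$\lo{\A^*}\ge R/e$ within distance $1/(400K)$ of $v_0$, and so
$\int\lo{\A^*}\,dv\ge R/(400eK)\ge2$. This proves the claim. We now apply the
construction recursively to $\A^*$ and the interval $(L(R),\gamma)$, with the
size bound raised to at least $2/\eps'$.

\medskip\noindent\emph{The number of levels.}
Passing from $\A$ to $\A^*$ creates no new live logarithm. Consider an innermost
live logarithm of $\A$. Its argument is $ru+r's+p$ with $(r,r')\ne(0,0)$. If
$r\ne0$, it disappears. If $r=0$, it either disappears with a surrounding
logarithm, or its argument becomes $r'(s-v)+p$. This is steep, so the logarithm
disappears at the next level. Thus the nesting depth of live logarithms drops by
at least one every two levels, and after $2D$ levels none is left.

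At that level every live test that is not steep has the form $r's+p$ with
$r'\ne0$, and it becomes steep at the next level. The two tests added in $\A''$
are steep as well. So the next estimator is final, and there are at most $2D+2$
levels.

\medskip\noindent\emph{The cost.}
Each level raises the live height by $O(1)$, so the live height is always
$O(D)$. By Lemmas~\ref{lem:zeros} and~\ref{lem:change}, each level therefore
\emph{adds} $O(D^2)$ to the height, and all heights are $O(D^3)$. If $S'$ is the
size bound at some level, then $K$, $|C|$, $R$, $1/\eps'$, the number
$O(|C|^2)$ of candidate pieces, and the size bound at the next level are all at
most $(S')^{2^{O(D^3)}}$. The total size and time are thus
$S^{2^{O(D^4)}}$.
\end{proof}

\section{From Polynomials to Terms}
\label{sec:poly}

\begin{definition}
A \emph{solver} in $x\in\R^k$ is a tester together with integer polynomials
$p_1(x),\dots,p_m(x)$. Its variables $X_i$ take the values $\log|p_i(x)|$, and
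its circuit also receives the exact signs of the $p_i(x)$. Its size bounds in
addition $m$, the degrees, and the bit lengths of the coefficients. A solver
that has a further variable $s$ is again called an estimator.
\end{definition}

On each set defined by a sign condition the tests are continuous. So the sets on
which some run accepts, or some run rejects, are still $\sigma$-compact, and
$\up\A$ and $\lo\A$ are still Borel.

We use the following result of Collins~\cite{Collins}; see
also~\cite[Chapter~11]{BPR}. Given integer polynomials in $k$ variables whose
number, degrees and bit lengths are at most $S$, one can compute in time
$S^{2^{O(k)}}$ a cylindrical decomposition of $\R^k$ into cells on which they
have constant signs, together with quantifier-free definitions of the cells. One
can eliminate the quantifiers from a first-order formula in these polynomials
and variables within the same bound, times a polynomial in its length.

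Assume $k\le D$. Call a semialgebraic set or function \emph{simple} if we can
compute a quantifier-free definition of it, or of its graph, in moderate time.
By Collins's theorem, a first-order definition of moderate length and bounded
quantifier depth from simple objects gives a simple object. In the next two
lemmas, $1/\eta$ is a moderate integer.

\begin{lemma}\label{lem:prep}
Let $p_1,\dots,p_m$ be the polynomials of a solver in $(x,y)\in\R^k\times\R$ of
size at most $S$. In moderate time one can partition $\R^k$ into simple sets
$U$, and for $x\in U$ partition the $y$-axis into points $\xi(x)$ and intervals
\[
  J=\{\theta(x)\pm e^u:\ \alpha(x)<u<\beta(x)\},\qquad \beta-\alpha\ge1/3 .
\]
The functions $\xi$ and $\theta$ are simple. Each of $\alpha,\beta$ is infinite
or the logarithm of a simple function. Each $p_i$ has constant sign on each of
these points and intervals, for all $x\in U$. For each $J$ and $i$ there are a
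simple function $f_i>0$ and an integer $0\le j_i\le S$ such that on $J$
\[
  \bigl|\log|p_i(x,y)|-\log f_i(x)-j_iu\bigr|\le2\eta .
\]
\end{lemma}

\begin{proof}
Let $\Theta(x)$ consist of $0$ and the real parts of the complex zeros of those
$p_i(x,\cdot)$ that do not vanish identically. For $y\notin\Theta(x)$, let
$\theta$ be the nearest point of $\Theta(x)$, the left one in case of a tie, and
let $z=|y-\theta|$. Let $p=p_i(x,\cdot)$ be nonzero, with leading coefficient
$c$, and write $p(\theta+w)=\sum_jc_jw^j$. Every zero $\zeta$ of $p$ satisfies
$|y-\zeta|\ge z$, and hence $z+|\theta-\zeta|\le3|y-\zeta|$. Therefore
\[
  |p(y)|\le\sum_j|c_j|z^j\le|c|\prod_\zeta(z+|\theta-\zeta|)\le3^S|p(y)| .
\]
Let $j$ be the least index that maximizes $|c_j|z^j$. The ratio
$|p(y)|/(|c_j|z^j)$ lies in $[3^{-S},S+1]$. So it lies in one of $O(S/\eta)$
intervals $[(1+\eta)^l,(1+\eta)^{l+1})$.

The following sets of points $(x,y)$ are simple: the set $y\in\Theta(x)$, the
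set where there is a tie, the set $y>\theta$, and for each $i$ the sets where
$j$ and $l$ have given values. Take a cylindrical decomposition that is
compatible with them and with the signs of the $p_i$. Its sections give the
points $\xi(x)$. On a sector, $\theta$ depends only on $x$, and the fiber is
$\{\theta\pm z:A(x)<z<B(x)\}$ with $0\le A<B\le\infty$. There $\log|p_i|$ is
within $\eta$ of $\log(|c_j|(1+\eta)^l)+j\log z$. If $p_i$ vanishes on the
sector, we take $f_i=1$ and $j_i=0$.

Refine the decomposition of $\R^k$ so that it decides the conditions $A=0$ and
$B\ge2A$ for all sectors. If $B\ge2A$, take $u=\log z$. If $B<2A$, cut the fiber
into $S/\eta$ equal intervals. On each of them $j\log z$ varies by at most
$\eta$, so we can absorb it into $f_i$ and take $j_i=0$. We parametrize such an
interval from its left endpoint, with $\alpha=-\infty$ and $\beta$ the logarithm
of its length.
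\end{proof}

The next lemma leads back from semialgebraic functions to polynomials.

\begin{lemma}\label{lem:back}
Let $f>0$ be a simple function on $U\subseteq\R^k$. In moderate time one can
partition $U$ into simple sets, on each of which $\log f$ is within $2\eta$ of
an expression $c+r(\log|p'(x)|-\log|p(x)|)$. Here $p$ and $p'$ are integer
polynomials, and the rationals $c$ and $r$ have moderate numerators and
denominators.
\end{lemma}

\begin{proof}
For each $x\in U$, the value $f(x)$ is a zero of a polynomial $\sum_jc_j(x)w^j$
that occurs in the definition of the graph and is not identically zero at $x$.
Otherwise the fiber of the graph would contain an interval. Let $d$ be its
degree, and let $j$ and $j'$ index the largest and the second largest of the
numbers $|c_j(x)|f(x)^j$. Since the sum vanishes,
\[
  1\le f^{\,j-j'}\,|c_j|/|c_{j'}|\le d .
\]
Partition $U$ according to the polynomial, the indices $j$ and $j'$, and the
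interval $[(1+\eta)^l,(1+\eta)^{l+1})$ that contains this ratio. Then take
logarithms, divide by $j-j'$, and round the constant.
\end{proof}

\begin{theorem}\label{thm:step}
Let $\A$ be a solver in $(x,y)\in\R^k\times\R$ of height at most $D$ and size at
most $S$, where $k\le D$. In moderate time one can construct a solver $\B$ in
$x$, of height $O(D^3)$ and moderate size, as follows.
\begin{enumerate}
\item[(a)] If $\A$ is an estimator, then so is $\B$, and for all $x$
\[
  \lo\B\ge e^{-2/S}\int_\R\lo\A\,dy,\qquad
  \up\B\le e^{2/S}\int_\R\up\A\,dy .
\]
\item[(b)] Let $\A$ accept or reject without a variable $s$. If a run of $\B$
accepts $x$, then for some $y$ some run of $\A$ accepts $(x,y)$. If a run of
$\B$ rejects $x$, then for every $y$ some run of $\A$ rejects $(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:prep} with $\eta=1/(4S^D)$. The solver $\B$ finds the set
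$U$ that contains $x$ from exact signs. For the moment we let it use logarithms
of simple functions as values of its variables.

(a) Let $\tau$ be the threshold variable of $\B$. For an interval $J$, let
$\A_J$ be the estimator $2\A$ with the signs on $J$ built in, with each
$\log|p_i|$ replaced by $\log f_i+j_iu$, and with $s$ replaced by $s+\tau-u$. By
perturbation and doubling, a run of $\A_J$ at $(u,s)$ is a run of $\A$ at
$y=\theta\pm e^u$ with threshold $s+\tau-u$. Thus
\[
  \int_\alpha^\beta\up{\A_J}\,du\le e^{-\tau}\int_J\up\A\,dy,\qquad
  \int_\alpha^\beta\lo{\A_J}\,du\ge e^{-\tau}\int_J\lo\A\,dy .
\]
Apply Theorem~\ref{thm:int} to each $\A_J$, with $\tau$, $\alpha$, $\beta$ and
the $\log f_i$ as parameters. Raise the size bounds so that the errors add up to
at most $1/S$. The sum $z$ of the outputs satisfies
\[
  \min\Bigl(2,e^{-\tau}\!\int_\R\lo\A\,dy\Bigr)-\frac1S\le z\le
  e^{-\tau}\!\int_\R\up\A\,dy+\frac1S .
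\]
Let $\B$ accept iff $z>1$. Acceptance implies
$(1-1/S)e^\tau\le\int\up\A\,dy$, and rejection implies
$(1+1/S)e^\tau\ge\int\lo\A\,dy$. This gives (a).

(b) At each point $\xi(x)$ we run $\A$ itself, on the values
$\log|p_i(x,\xi(x))|$. For each interval $J$ we form $\A_J$ as above, regard it
as an estimator that ignores $s$, and apply Theorem~\ref{thm:int} to $2\A_J$. If
the output exceeds $1$, then the upper integral is positive, so some run of $\A$
accepts at some point of $J$. Conversely, suppose that all runs of $\A$ accept
at some point of $J$. By doubling, all runs of $2\A_J$ accept on a neighborhood
of the corresponding value of $u$. There $\lo{2\A_J}=\infty$, so the output
exceeds $1$. We let $\B$ accept iff one of the runs at the points accepts or one
of the outputs exceeds $1$.

Finally we remove the simple functions. Double the tests of $\B$, and replace
each logarithm of a simple function by the expression of Lemma~\ref{lem:back},
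selected by exact signs. By perturbation, a moderate $1/\eta$ ensures that every
run of the new solver is a run of the old one. A test contains at most
$2^{O(D^3)}$ variables, each with moderately many replacements. So the size
stays moderate, and the height grows by $O(1)$.
\end{proof}

\section{Free Constraints Are Solvable in Elementary Time}
\label{sec:main}

\begin{theorem}\label{thm:main}
For free polynomial constraints with $\lo q<\up q$ in all annotations, the
problem in Figure~\ref{fig:spec} can be solved in time
$(\ell/\delta)^{2^{2^{2^{O(n)}}}}$. If the constraint is a sentence, then within
the same time one can correctly report that it is true or that it is false.
\end{theorem}

\begin{proof}
Decreasing $\delta$ by a factor of at most $2$, we may assume that $1/\delta$ is
an integer. The \emph{lenient} choice for $\phi$ takes $\lo q$ at approximate
quantifiers under an even number of negations, and $\up q$ at the others. The
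\emph{strict} choice does the opposite. Both are quantifier choices, because
$\phi$ is free. By induction on $\phi$ we construct a solver with the following
property.
\begin{quote}
If a run accepts $x$, then $\phi$ holds at $x$ under the lenient choice, for all
measure guesses. If a run rejects $x$, then $\phi$ fails at $x$ under the strict
choice, for all measure guesses.
\end{quote}
Atoms are decided by exact signs. Connectives are applied to the outputs; note
that negation exchanges the two choices. The classical quantifier is handled by
Theorem~\ref{thm:step}(b).

Let $\phi$ be $\exists_{[\lo q,\up q]}(y_1,\dots,y_k)\,\phi'$, and let $\A$ be
the solver for $\phi'$. Let $Y$ be the set where some run of $\A$ accepts, and
$Z$ the set where all runs accept. Both are Borel. For every guess, $Y$ is
contained in the solution set of $\phi'$ under the lenient choice, and $Z$
contains the solution set under the strict choice.

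Put $\eps=\delta/(20n)$. Let $\A_0$ be the estimator that accepts iff $\A$
accepts and a test of tolerance $\eps$ reports $s<0$. Then
$\up{\A_0}\le e^\eps1_Y$ and $\lo{\A_0}\ge e^{-\eps}1_Z$. Apply
Theorem~\ref{thm:step}(a) to $y_k,\dots,y_1$ in turn, with size bounds of at
least $1/\eps$. By Tonelli's theorem and $(2k+1)\eps\le3\delta/20$, the
resulting estimator $\B$ satisfies
\[
  \up\B(x)\le e^{3\delta/20}\vol(Y_x),\qquad
  \lo\B(x)\ge e^{-3\delta/20}\vol(Z_x),
\]
where $Y_x$ and $Z_x$ are the fibers over $x$. Substitute for $s$ a multiple of
$\delta/10$ that is within $\delta/10$ of $\log\up q-\delta/2$. Its numerator
and denominator are $O(\ell/\delta)$. If a run accepts, then
\[
  \vol(Y_x)\ge e^{-3\delta/4}\,\up q>(1-\delta)\up q\ge\lo q .
\]
If a run rejects, then $\vol(Z_x)\le e^{-\delta/4}\up q<\up q$. The first
inequality bounds an inner measure from below, and the second bounds an outer
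measure from above. So the required property holds for all guesses.

For the cost, start with the height bound $D_0=n+2$. Connectives add up sizes
and leave heights unchanged. Each bound variable replaces the height bound $D$
by $O(D^3)$ and raises the size bound to the power $2^{D^{O(1)}}$. At most $n$
variables are bound along a branch. So all heights are $2^{2^{O(n)}}$, and sizes
and time are bounded by \eqref{eq:time}.

Answering each test $t$ with yes iff $t>0$ is a run. This turns the solver into
the required logarithmic formula. For a sentence, all the polynomials are
integers. By perturbation, we can evaluate each test with error less than $1$ in
time polynomial in $S^D2^D$, where $D$ and $S$ are the final height and size.
The signs of the approximate values are admissible answers.
\end{proof}

The last step also evaluates the solver at any rational point, in time
polynomial in \eqref{eq:time} and the length of the point. So using the output
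never requires deciding an identity between logarithms.

If a sentence has the same truth value under all choices, the answer is exact.
This happens for statements about orders of magnitude. Here is an example.

\begin{corollary}
Let $A_x$ and $B_x$ be families of sets defined by quantifier-free polynomial
constraints over $\mathbb Z$, with volumes in $[0,\infty]$. It is decidable
whether there is a $c>0$ such that $\vol(A_x)\le c\vol(B_x)$ for all $x$. For a
fixed number of variables this takes polynomial time.
\end{corollary}

\begin{proof}
Consider the free sentence
\begin{multline*}
  \exists c>0\;\forall x\;\forall r>0\;\bigl[\,
  \exists_{[1,2]}(y,z)\,(y\in A_x\wedge0<cz<r)\\
  \rightarrow\;\exists_{[1,2]}(y',z)\,(y'\in B_x\wedge0<z<r)\,\bigr].
\end{multline*}
Under the choice $q_1,q_2$ it says that for some $c>0$ and all $x$ we have
$\vol(A_x)\le(cq_1/q_2)\vol(B_x)$. This does not depend on the choice.
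\end{proof}

\section{Shared Tags and Degenerate Annotations}
\label{sec:tags}

Freeness was used only to define the lenient and the strict choice. So
Theorem~\ref{thm:main} also holds with shared tags, provided that all
occurrences of a tag lie under numbers of negations of equal parity. If a tag
occurs with both parities, the tolerance can be cancelled.

\begin{theorem}
Suppose that an algorithm correctly reports a truth value for all sentences
whose approximate quantifiers share one tag with annotation $[1,2]$, or for all
free sentences whose annotations are $[1,1]$. Then the first-order theory of
$(\R,+,\cdot,<,\exp)$ is decidable.
\end{theorem}

\begin{proof}
In both cases all approximate quantifiers use the same threshold $q>0$. Write
$\exists_q$ for them and consider
\begin{align*}
  \exists r>0\;\bigl[\,&\exists_q(y_1,y_2,z)\,(1<y_1<x\wedge0<y_1y_2<1\wedge0<z<r)\\
  {}\wedge\neg\,&\exists_q(y_1,y_2,z)\,(0<y_1<w\wedge0<y_2<1\wedge0<z<r)\,\bigr].
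\end{align*}
For $x>1$ and $w>0$ this says that $r\log x>q\ge rw$ for some $r>0$. That is
equivalent to $\log x>w$, whatever $q$ is. The graph of $\exp$ is first-order
definable from this relation. So every sentence about the real exponential field
translates into one that has the same truth value under all choices and guesses.
\end{proof}

\section{Related Work}
\label{sec:related}

The language, its semantics and the notion of a free constraint are
Ratschan's~\cite{Ratschan}. His convergence theorem covers arbitrary measurable
atoms, whereas we need polynomials. In return we obtain classical quantifiers,
an answer at every point, and a time bound. Quantifiers over tuples are
essential here: the length of a one-dimensional semialgebraic fiber is a
semialgebraic function of the parameters, so without tuples Tarski's theorem
already applies.

The $\delta$-decision procedures of Gao, Avigad and Clarke~\cite{GAC} handle all
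computable functions, but they need bounded quantifiers and they perturb every
atom. Quasi-decision procedures~\cite{FRZ} also work on bounded domains and need
not terminate on non-robust inputs. Neither treats volumes.

Koiran~\cite{Koiran} and Karpinski and Macintyre~\cite{KM} approximate volumes
by first-order formulas, using sampling and bounds on the Vapnik--Chervonenkis
dimension. These approximations concern subsets of the unit cube and have an
additive error. In our language a classical quantifier can rescale a set by an
unbounded factor, so a uniform relative error is needed, and the example in
Section~\ref{sec:spec} shows that polynomials cannot provide it. Benedikt and
Libkin~\cite{BL} prove that approximate volume is not definable by a single
query that works for all input sets. This does not conflict with our result,
since our output formula depends on the formula that defines the set.

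Comte, Lion and Rolin~\cite{CLR} and Cluckers and Miller~\cite{CM} describe
volumes of globally subanalytic families exactly, as polynomials in subanalytic
functions and their logarithms. Buggenhout, Stout and Vandebrouck~\cite{BSV}
approximate parametric suprema of such functions up to a constant factor. These
results give no running times. They also do not cover sets defined by
inequalities between such functions, which is what a nested volume quantifier
has to measure. The exact integration problem for sets defined with the
exponential function was raised by van den Dries~\cite{vdD}, and we do not
address it.

Several of our tools adapt known ideas. Expanding around a nearest center comes
from Parusi\'nski's preparation theorem~\cite{Parusinski}. Iterating this in
logarithmic coordinates comes from the preparation theorems of Lion and
Rolin~\cite{LR} and of van den Dries and Speissegger~\cite{DS}. Substituting
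symbolic test points goes back at least to Weispfenning~\cite{Weispfenning}, and
comparisons with a tolerance are used in the feasible real random access
machines of Brattka and Hertling~\cite{BH}. Our contribution is a class of
representations that is closed under both projection and integration, with only
polynomial growth of the height of terms. We know of no published decision
procedure for the language of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:concl}

For free polynomial constraints, any positive width of the annotations suffices
to eliminate both volume quantifiers and classical quantifiers over the
unbounded reals. With a fixed number of variables, narrowing the annotations
costs only a polynomial in $1/\delta$. This gives a worst-case answer, for such
constraints, to the question about their width in~\cite{Ratschan}.

The dependence on the number of variables is not settled. Quantifier elimination
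for the real field has a doubly exponential lower bound~\cite{DH}, while our
upper bound is fourfold exponential. We have made no attempt to obtain a
practical algorithm. It also remains to be seen whether the elementary bound
survives when volumes are weighted with densities such as the Gaussian, which
mix the two layers that our construction keeps apart.

\small
\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BL} M.~Benedikt and L.~Libkin.
Aggregate operators in constraint query languages.
\emph{J. Comput. System Sci.}, 64, 2002.

\bibitem{BG} A.~Berarducci and F.~Gallinaro.
On the elementary theory of the real exponential field. arXiv:2603.08365, 2026.

\bibitem{BH} V.~Brattka and P.~Hertling.
Feasible real random access machines. \emph{J. Complexity}, 14, 1998.

\bibitem{BSV} T.~Buggenhout, M.~Stout, and L.~Vandebrouck.
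Approximating parametric suprema for constructible and power-constructible
functions. arXiv:2602.23126, 2026.

\bibitem{CM} R.~Cluckers and D.~J. Miller.
Stability under integration of sums of products of real globally subanalytic
functions and their logarithms. \emph{Duke Math. J.}, 156, 2011.

\bibitem{Collins} G.~E. Collins.
Quantifier elimination for real closed fields by cylindrical algebraic
decomposition. In \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.

\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin.
Nature log-analytique du volume des sous-analytiques.
\emph{Illinois J. Math.}, 44, 2000.

\bibitem{DH} J.~H. Davenport and J.~Heintz.
Real quantifier elimination is doubly exponential.
\emph{J. Symbolic Comput.}, 5, 1988.

\bibitem{vdD} L.~van den Dries.
Re: Measures of semi algebraic sets. FOM mailing list, 15 December 1997.

\bibitem{DS} L.~van den Dries and P.~Speissegger.
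O-minimal preparation theorems. In \emph{Model Theory and Applications},
Quaderni di Matematica 11, 2002.

\bibitem{FRZ} P.~Franek, S.~Ratschan, and P.~Zgliczy\'nski.
Quasi-decidability of a fragment of the first-order theory of real numbers.
\emph{J. Automated Reasoning}, 57, 2016.

\bibitem{GAC} S.~Gao, J.~Avigad, and E.~M. Clarke.
Delta-decidability over the reals. In \emph{Proc. LICS}, 2012.

\bibitem{KM} M.~Karpinski and A.~Macintyre.
Approximating the volume of general Pfaffian bodies.
In \emph{Structures in Logic and Computer Science}, LNCS 1261, 1997.

\bibitem{Koiran} P.~Koiran.
Approximating the volume of definable sets. In \emph{Proc. FOCS}, 1995.

\bibitem{LR} J.-M. Lion and J.-P. Rolin.
Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles.
\emph{Ann. Inst. Fourier}, 47, 1997.

\bibitem{MW} A.~Macintyre and A.~J. Wilkie.
On the decidability of the real exponential field.
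In \emph{Kreiseliana}. A K Peters, 1996.

\bibitem{Parusinski} A.~Parusi\'nski.
Lipschitz stratification of subanalytic sets.
\emph{Ann. Sci. \'Ecole Norm. Sup.}, 27, 1994.

\bibitem{Ratschan} S.~Ratschan.
Convergent approximate solving of first-order constraints by approximate
quantifiers. arXiv:cs/0108013, 2001; \emph{ACM Trans. Comput. Logic}, 5, 2004.

\bibitem{Tarski} A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Weispfenning} V.~Weispfenning.
The complexity of linear problems in fields.
\emph{J. Symbolic Comput.}, 5, 1988.

\end{thebibliography}

\end{document}
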